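\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tp}{^{\mathsf{T}}}
\DeclareMathOperator{\tr}{tr}

\title{The Exact Order of Convergence to Consensus under Random Mixing in Decentralized Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reshuffling the communication ring at every iteration is an inexpensive way to accelerate consensus in decentralized training. For $L$ learners, Cui et al.\ bounded the expected spectral-norm distance between the product of $k$ random mixing matrices and exact averaging by $\sqrt{L-1}\,3^{-k/2}$. In this paper we show that the factor $\sqrt{L-1}$ can be replaced by a constant multiple of $\sqrt{k}$, and that this is optimal for every $k\le L$. More generally, the mean squared distance is of exact order $\min\{k,L\}\,q^k$ for all $k\ge1$ and $L\ge4$, where $q=\frac13-\frac{2}{3(L-1)}$. With high probability, the upper bound holds at all iterations simultaneously. Hence the number of rounds needed to reach a given accuracy from a worst-case initial state does not grow with the number of learners. The results extend to the uniform mixing matrix of any vertex-transitive graph of bounded degree. The proof rests on a trace estimate that remains valid when the number of factors is proportional to the dimension.
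\end{abstract}

\section{Introduction}
\label{sec:intro}

Decentralized training removes the parameter server and lets each learner average its model with a few peers. In asynchronous decentralized parallel stochastic gradient descent (ADPSGD) \cite{Lian}, as in related methods \cite{Koloskova}, the quality of a communication pattern is measured by how quickly repeated averaging brings the learners to consensus. A fixed ring is cheap, but its spectral gap is of order $L^{-2}$ for $L$ learners. In \cite{Zhang,Cui}, the positions of the learners on the ring are drawn afresh at each iteration. For this random mixing strategy (ADPSGD-RM), Cui et al.\ \cite{Cui} proved that the product of $k$ mixing matrices is within $\sqrt{L-1}\,3^{-k/2}$ of exact averaging in expected spectral norm. Their argument computes the expected squared Frobenius norm, and the resulting bound exceeds $1$ until $k$ is about $\log_3L$. The Frobenius identity for general permuted regular graphs appears in \cite{Chiclana}. Concentration inequalities for general matrix products \cite{Huang} pass through Schatten norms and also retain a dependence on the dimension.

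Free probability suggests a different prefactor. The norm of a product of $k$ free, identically distributed, normalized operators grows like $\sqrt k$ \cite{Kargin07,Kargin08}, and the same growth appears in the strong Haagerup inequality \cite{Kemp}. For finite matrices with permutation randomness, the estimates we know of cover only short products. In \cite{Cohen}, permutations attaining the free value were shown to exist when $k$ is small relative to the girth of the base graph. In \cite{Alev}, which is the closest work to ours, strong convergence \cite{BC,Chen} was used to show that random permutations attain this value when $k$ is fixed and the base graph is itself random. The tail bound given there contains a factor exponential in $k$, so it is informative only for $k=O(\log L)$. For deterministic base graphs, \cite{Alev} obtains weak convergence under a girth condition, together with lower bounds. In \cite{BQZ}, powers of a single randomly permuted sparse matrix were bounded with a prefactor $e^{O(\sqrt{\log L})}$, again for $k=O(\log L)$. Products whose length is comparable to the dimension are well understood for Gaussian factors \cite{Liu}, but that analysis relies on exact formulas.

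In this paper, we determine the mean squared spectral-norm distance to consensus, up to constant factors, for all $k$ and all $L$. The prefactor is $\min\{k,L\}$. The base graph is deterministic and needs neither expansion nor large girth, so the ring is covered. We also prove higher-moment bounds and a bound that is uniform in time.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:results} states the results. Section~\ref{sec:disc} discusses their scope and Section~\ref{sec:sum} summarizes. All proofs are in the appendices.

\section{Random Mixing}
\label{sec:model}

\subsection{Mathematical Formulation}

Let $L\ge4$, let $J=\mathbf 1\mathbf 1\tp/L$ be the exact averaging matrix, and put $H=I-J$. Fix a doubly stochastic $L\times L$ matrix $T\ne J$. At iteration $t$ the learners mix with $T_t=P_t\tp TP_t$, where $P_1,P_2,\dots$ are independent uniform permutation matrices. We study
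\begin{align}
Y_k=T_1T_2\cdots T_k-J .
\end{align}
If the columns of $\mathbf W$ hold the local models, then
\begin{align}
\|Y_k\|_2=\sup_{\mathbf W\ne\mathbf WJ}
\frac{\|\mathbf WT_1\cdots T_k-\mathbf WJ\|_F}{\|\mathbf W-\mathbf WJ\|_F}.
\label{eqn:worst}
\end{align}
Thus $\|Y_k\|_2$ is the worst-case contraction of the disagreement over $k$ rounds. Define
\begin{align}
\sigma^2=\frac{\|T\|_F^2}{L},\qquad
q=\frac{\|T-J\|_F^2}{L-1}=\frac{L\sigma^2-1}{L-1}.
\end{align}

\subsection{Assumptions}

We impose two conditions, the second with a parameter $0<\delta\le1/2$.
\begin{enumerate}
\item[(A1)] Every product of copies of $T$ and $T\tp$ has constant diagonal.
\item[(A2)] $\sigma\ge\delta$, and all entries of $T$ are at most $\theta\sigma$, where $\theta=1-\delta$.
\end{enumerate}
Condition (A1) holds whenever $T$ commutes with a transitive group of permutation matrices, and in particular for all circulants. It implies that every row and column of $T$ has Euclidean norm $\sigma$. Condition (A2) says that the weight in a row is neither spread too thinly nor dominated by a single entry.

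The uniform mixing matrix of a vertex-transitive graph or digraph of degree $2\le d<L$, loops allowed, satisfies both conditions with $\delta$ depending only on $d$. Examples are rings, tori, perfect matchings with self-loops, and averaging within groups of equal size.

Throughout, $c$ and $C$ are positive constants that depend only on $\delta$ and may change from line to line. We write $k\wedge L=\min\{k,L\}$, and $\log$ is the natural logarithm.

\section{Convergence to Consensus}
\label{sec:results}

\subsection{General Mixing Matrices}

\begin{theorem}
\label{thm:main}
Under (A1) and (A2), for every $k\ge1$,
\begin{align}
c\,(k\wedge L)\,q^k\le\E\|Y_k\|_2^2\le C\,(k\wedge L)\,q^k
\label{eqn:second}
\end{align}
and
\begin{align}
c\,e^{-Ck/L}\le\frac{\E\|Y_k\|_2}{\sqrt{(k\wedge L)\,q^k}}\le C .
\label{eqn:first}
\end{align}
\end{theorem}

The upper bound also holds for higher moments, and along the whole trajectory with no loss in $k$.

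\begin{theorem}
\label{thm:tail}
Under (A1) and (A2), for every $k\ge1$ and every integer $1\le p\le c\log(L/k)$,
\begin{align}
\E\|Y_k\|_2^{2p}\le(Ckq^k)^p .
\label{eqn:moments}
\end{align}
Moreover, for every $u>0$,
\begin{align}
\Prob\left(\exists k\ge1:\ \|Y_k\|_2^2>u\,(k\wedge L)\,q^k\right)\le C/u .
\label{eqn:uniform}
\end{align}
\end{theorem}

\subsection{ADPSGD with Random Mixing}

In ADPSGD-RM, $T$ gives weight $1/3$ to a learner and to each of its two neighbors on the ring. Then $\sigma^2=1/3$, we may take $\delta=2/5$, and
\begin{align}
q=\frac13\left(1-\frac{2}{L-1}\right).
\end{align}
All constants are now absolute.

\begin{corollary}
\label{cor:ring}
For ADPSGD-RM with $L\ge4$ learners,
\begin{align}
\E\|T_1\cdots T_k-J\|_2\le C\sqrt{k\wedge L}\;3^{-k/2}e^{-k/L}
\label{eqn:ring}
\end{align}
for all $k\ge1$. The left side is at least $c\sqrt k\,3^{-k/2}$ for all $k\le L$. If $e^{-L}\le\varepsilon\le1/3$, the smallest $k$ with $\E\|Y_k\|_2^2\le\varepsilon^2$ equals
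\begin{align}
2\log_3(1/\varepsilon)+\log_3\log(1/\varepsilon)+O(1),
\label{eqn:rounds}
\end{align}
where the $O(1)$ term is bounded by an absolute constant.
\end{corollary}

For $k\le L$, Eq.~\ref{eqn:ring} improves the bound of \cite{Cui} by a factor of order $\sqrt{L/k}$. The round count given by \cite{Cui} is $2\log_3(1/\varepsilon)+\log_3L+O(1)$, whereas Eq.~\ref{eqn:rounds} does not involve $L$.

\subsection{Method of Proof}

The main step is the estimate
\begin{align}
\E\tr(Y_kY_k\tp)^p\le\frac Lk\,(Ckq^k)^p,\quad 1\le p\le c\log\frac Lk .
\label{eqn:trace}
\end{align}
Because the prefactor is $L/k$, a moment of order $\log(L/k)$ is enough to remove it. Such a moment is too low to be dominated by rare shuffles that keep a group of learners together.

In Appendix~\ref{app:reduce} we cancel all backtracking in the trace algebraically. In Appendix~\ref{app:count} we show that each independent cycle in the remaining walks costs a factor $C^pk/L$. Obtaining exactly one power of $k$ per cycle is what allows $k$ to be of order $L$. Appendix~\ref{app:upper} deduces the upper bounds, and Appendix~\ref{app:lower} proves the lower bounds by a martingale variance computation.

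Several ingredients have precedents. Reducing words before counting goes back to Broder and Shamir \cite{Broder}. The count of cancellations is of the Fuss--Catalan type that underlies \cite{Kemp}. Encoding a walk by its exceptional steps follows F\"uredi and Koml\'os \cite{FK} and Bordenave \cite{Bordenave}. Lemma~\ref{lem:perm} is an elementary variant of the centered moment estimates in \cite{Bordenave,BQZ}. The new part is the count in Appendix~\ref{app:count}, which is uniform in the length of the product.

\section{Discussion}
\label{sec:disc}

If $\mathbf W$ is independent of the shuffles, then $\E\|\mathbf WY_k\|_F^2=q^k\,\E\|\mathbf WH\|_F^2$ by Eq.~\ref{eqn:mart} below. Theorem~\ref{thm:main} therefore identifies the cost of allowing the initial state to depend on the schedule: it is a factor of order $k\wedge L$ in mean square. This is the relevant quantity when a schedule is drawn once and must then work for every input. By Eq.~\ref{eqn:uniform}, one random schedule does so for all horizons at once. The Frobenius bound of \cite{Cui} on the mean square has the right order exactly when $k$ is at least of order $L$.

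Our results concern consensus, and we make no claim about the optimization rate of \cite{Lian} or about recognition accuracy. The constants are not optimized. In particular, we do not identify the leading constant, which \cite{Alev} does for fixed $k$ and random base graphs. For $k\gg L$ the mean square is determined up to a constant, while the two bounds on the first moment in Eq.~\ref{eqn:first} differ by a factor $e^{O(k/L)}$.

\section{Summary}
\label{sec:sum}

We have shown that the mean squared worst-case distance to consensus under random mixing is of exact order $\min\{k,L\}\,q^k$, for any number of learners and any number of iterations. On the ring this replaces $\sqrt{L-1}\,3^{-k/2}$ by $C\sqrt k\,3^{-k/2}$, with a matching lower bound for $k\le L$. The same law holds for uniform mixing on every vertex-transitive graph of bounded degree.

\appendices

\section{Reduction of the Trace}
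\label{app:reduce}

Let $k\ge2$. The matrices $Q_t=P_tP_{t+1}\tp$, $1\le t<k$, are independent uniform permutation matrices. Put
\[
Z=TQ_1TQ_2\cdots Q_{k-1}T .
\]
Then $Y_k=P_1\tp HZP_k$, and $H$ commutes with $T$, $T\tp$ and every $Q_t$. Hence
\begin{align}
\tr(Y_kY_k\tp)^p=\tr\left[H(ZZ\tp)^p\right].
\label{eqn:Z}
\end{align}

Let $\mathcal A$ be the unital algebra generated by $T$ and $T\tp$. Every $F\in\mathcal A$ has constant diagonal, whose value we denote by $\varphi(F)$, and its row and column sums are all equal. Call $F\in\mathcal A$ \emph{admissible} if its entries lie in $[0,\theta\sigma]$, its row sums are at most $1$, and $\|F\|_F^2\le L\sigma^2$. For $A\in\{T,T\tp\}$ we have the following facts.
\begin{enumerate}
\item[(i)] If $F$ is admissible or $F=I$, then $FA$ is admissible. Indeed, each row of $FA$ is a nonnegative combination of rows of $A$ with total weight at most $1$.
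\item[(ii)] If $F$ is admissible, so is $F^\circ=F-\varphi(F)I$.
\item[(iii)] If $F$ is admissible, then $0\le\varphi(FA)\le\sigma^2$, by the Cauchy--Schwarz inequality applied to $\tr(FA)$.
\end{enumerate}

Call the integers $1,\dots,k$ \emph{levels}, and call the gap between levels $t$ and $t+1$ \emph{layer} $t$. A \emph{path} is a sequence of levels $\omega=(\omega_0,\dots,\omega_R)$ with $\omega_0=1$ and steps $\pm1$. A \emph{run} is a maximal monotone block of steps. A position $0<i<R$ is a \emph{turn} if $\omega_{i-1}=\omega_{i+1}$. A \emph{reduced word} over $\omega$ is a product
\begin{align}
W=F_0U_1F_1\cdots U_RF_R
\end{align}
with the following properties. The matrix $U_i$ is $Q_t$ if step $i$ crosses layer $t$ upward, and $Q_t\tp$ if it crosses layer $t$ downward. The $F_i$ are deterministic and admissible, and $F_i$ has zero diagonal at every turn.

\begin{lemma}
\label{lem:reduce}
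The matrix $(ZZ\tp)^p$ is a linear combination of reduced words over paths that end at level $1$ and have an even number $n\le2p$ of runs. The coefficient of a word with $R$ steps is deterministic and lies in $[0,\sigma^{2p(k-1)-R}]$. A given path occurs in at most $4^pk^{p-n/2}$ terms if $n\ge2$. The empty path occurs in at most $4^pk^{p-1}$ terms.
\end{lemma}

\begin{proof}
Start from $I$ and multiply on the right, one factor at a time, by the $2p$ \emph{legs} $Z,Z\tp,\dots,Z,Z\tp$. A factor $A\in\{T,T\tp\}$ is absorbed into the last matrix of the current word. A permutation factor that does not reverse the last step is appended, followed by $I$.

Suppose a permutation factor reverses the last step. Then it is the first permutation factor of its leg, or the preceding one was cancelled. In either case the last matrix has the form $FA$ with $F$ admissible. Split the term using
\[
FA=\varphi(FA)I+(FA)^\circ .
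\]
In the first summand the two permutations cancel, which deletes the last step and contributes a scalar in $[0,\sigma^2]$. In the second summand we append the new step, and the matrix at the new turn has zero diagonal. By (i) and (ii), all terms are reduced words after each complete leg. There are $(2p(k-1)-R)/2$ cancellations in a term with $R$ steps, which gives the bound on the coefficients.

It remains to count the terms. A leg first cancels some final steps of the last run and afterwards only appends steps. There are two cases.
\begin{itemize}
\item The leg cancels the entire last run. Any remaining steps then extend the previous run, with no further choice. The number of runs decreases by one.
\item The leg creates a new run, whose starting level specifies where the cancellation stopped. The number of runs increases by one. This includes a leg that starts from the empty path.
\end{itemize}
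A term is determined by the sequence of cases, for which there are at most $4^p$ choices, and by the starting levels of the runs created. If $n$ runs remain at the end, then $p+n/2$ were created. The sequence of cases determines which runs survive. The starting level of a run never changes, so for the survivors it can be read from the final path. Each of the other $p-n/2$ runs has at most $k$ possible starting levels. When $n=0$ we save one factor $k$, because the first run starts at level $1$.
\end{proof}

\section{The Contribution of Reduced Words}
\label{app:count}

For a path $\omega$ with $R>0$ steps that ends at level $1$, let
\[
w(\omega)=\sigma^{-R}\sup_W|\E\tr(HW)|,
\]
where the supremum is over all reduced words over $\omega$.

\begin{proposition}
\label{prop:count}
There is $K=K(\delta)$ with the following property. If $n\ge2$ is even and $K^nk\le L$, then
\begin{align}
\sum_{\omega\text{ with $n$ runs}}w(\omega)\le K^nk^{n/2}.
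\end{align}
\end{proposition}

The constants $C$ in this appendix do not depend on $K$, which will be taken sufficiently large.

\subsection{Moments of a Centered Permutation}

\begin{lemma}
\label{lem:perm}
Let $Q$ be a uniform permutation matrix and $\bar Q=Q-J$. Let $z_1,\dots,z_a$ be distinct matrix positions and let $m_1,\dots,m_a$ be positive integers with $\sum_im_i\le n\le L/2$. If exactly $s$ of the $m_i$ equal $1$, then
\begin{align}
\Big|\E\prod_i\bar Q(z_i)^{m_i}\Big|\le2^se^{n^2/L}L^{-a}.
\end{align}
If $m_1=1$ and $z_1$ shares neither a row nor a column with any other $z_i$, the right side can be multiplied by $n/L$.
\end{lemma}

\begin{proof}
Since $Q(z)\in\{0,1\}$, we have
\[
\bar Q(z)^m=\beta_mQ(z)+(-1/L)^m,
\]
where $\beta_m=(1-1/L)^m-(-1/L)^m\in[0,1]$. For a set $S$ of positions with $|S|\le n$, the quantity $\pi_S=\E\prod_{z\in S}Q(z)$ is either $0$ or
\[
\prod_{j=0}^{|S|-1}\frac1{L-j}\le e^{n(n-1)/L}L^{-|S|}.
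\]
Expanding the product therefore gives the bound
\[
e^{n(n-1)/L}\prod_i\left(L^{-1}+L^{-m_i}\right)\le2^se^{n^2/L}L^{-a}.
\]
For the last claim, leave $\bar Q(z_1)$ unexpanded. For $S\subseteq\{z_2,\dots,z_a\}$,
\[
\E\Big[\bar Q(z_1)\prod_{z\in S}Q(z)\Big]=\pi_S\left(\frac1{L-|S|}-\frac1L\right).
\]
This lies in $[0,2n\pi_S/L^2]$, so the factor $2/L$ belonging to $z_1$ is replaced by $2n/L^2$.
\end{proof}

\subsection{Diagrams}

Fix $\omega$ with $n$ runs and a reduced word $W$ over it. Put $\bar U_i=U_i-J=HU_i$, $G_i=F_i$ for $1\le i<R$, and $G_R=F_RF_0$. Each $G_i$ is nonnegative, with row and column sums at most $1$. Since $H$ is a projection that commutes with all factors,
\begin{align}
\tr(HW)=\sum_{x,y}\prod_{i=1}^R\bar U_i(x_i,y_i)\,G_i(y_i,x_{i+1}),
\label{eqn:expand}
\end{align}
where $x_{R+1}=x_1$. We discard the terms with $y_i=x_{i+1}$ at some turn $i$, since they vanish. To each remaining term we attach a multigraph.

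Step $i$ uses an entry $(a,b)$ of some $Q_t-J$. The distinct triples $(t,a,b)$ are the \emph{edges}, and the \emph{multiplicity} of an edge is the number of steps that use it. The edge $(t,a,b)$ has a lower \emph{end} at level $t$ carrying the index $a$, and an upper end at level $t+1$ carrying the index $b$. \emph{Visit} $i$ links the end at which step $i$ arrives to the end from which step $i+1$ departs, with $i$ taken modulo $R$. Two ends are \emph{twins} if they carry the same index and are both lower ends, or both upper ends, in the same layer. The \emph{vertices} are the equivalence classes of ends generated by visits and twins. The \emph{root} is the vertex of visit $R$, and it lies at level $1$.

The \emph{diagram} of the term is this connected multigraph, together with its levels and its closed walk, with the indices forgotten. It determines $\omega$. Since runs are monotone, each layer contains at most $n$ steps and each vertex has at most $n$ visits. In particular, every degree $d_v$ is at most $2n$.

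Every visit $i<R$ links two different ends. Thus a vertex other than the root has degree at least $2$. If its degree is $2$, both its edges have the same multiplicity, equal to its number of visits. We use the following terms.
\begin{itemize}
\item A \emph{junction} is the root or a vertex of degree at least $3$.
\item A \emph{plain} vertex is a non-junction with one edge below it and one above it.
\item A \emph{bend} is a non-junction with both edges in the same layer. All its visits are turns. It is \emph{single} if it has one visit, and \emph{multiple} otherwise.
\item An edge is \emph{irregular} if its multiplicity is not $2$.
\end{itemize}
Let $\Lambda$ be the number of irregular edges, $\Delta$ the sum of the degrees of the junctions, and
\[
g=\#\text{edges}-\#\text{vertices}+1 .
\]
If $d_0\ge1$ is the degree of the root, the degree sum formula gives
\begin{align}
\sum_{v\ne\text{root}}(d_v-2)=2g-d_0 .
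\label{eqn:euler}
\end{align}
Hence $g\ge1$, and there are at most $2g$ junctions other than the root. Since $d\le3(d-2)$ for $d\ge3$, we also have $\Delta\le6g$.

\subsection{The Weight of a Diagram}

\begin{lemma}
\label{lem:weight}
Suppose $K^nk\le L$ with $K$ large enough. The absolute values of the expectations of the terms in Eq.~\ref{eqn:expand} with a given diagram sum to at most
\[
\sigma^R\,C^{ng}L^{1-g}\theta^\Lambda .
\]
\end{lemma}

\begin{proof}
We first bound the expectation, which factors over the layers. Let layer $t$ contain $a_t$ edges, of which $s_t$ have multiplicity $1$. As $\theta\sigma\ge\delta/2$, Lemma~\ref{lem:perm} bounds its factor by
\[
e^{n^2/L}L^{-a_t}(\theta\sigma)^{s_t}(4/\delta)^n .
\]
We claim that $(4/\delta)^n$ can be omitted if no edge of the layer is incident to a junction. This is clear if $s_t=0$. Otherwise, note that twins in such a layer would be the two ends at a bend, and these carry different indices. So no two edges of the layer share a row or a column. The second part of Lemma~\ref{lem:perm} then supplies a factor $n/L\le(\delta/4)^n$, which proves the claim.

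At most $\Delta$ layers contain an edge incident to a junction, and $kn^2/L\le1$. With $s=\sum_ts_t$, the expectation of the product of the $\bar U_i(x_i,y_i)$ is therefore at most
\begin{align}
e\,L^{-\#\text{edges}}(\theta\sigma)^s(4/\delta)^{n\Delta}
\label{eqn:layers}
\end{align}
in absolute value.

We next sum the product of the entries of the $G_i$ over the indices carried by the ends. Dropping the constraints between different vertices bounds this sum by a product $\prod_vS_v$. Let $m_v$ be the number of visits to $v$, so that $\sum_vm_v=R$.

Suppose $v$ is not a junction. Then $S_v$ is at most a sum, over two indices, of a product of $m_v$ entries of admissible matrices. If $m_v=1$, then $S_v\le L$. If $m_v\ge2$, apply Cauchy--Schwarz to two of the factors and bound the others by $\theta\sigma$. This gives
\[
\sigma^{-m_v}S_v\le
\begin{cases}
L/\sigma, & m_v=1,\\
L\theta^{m_v-2}, & m_v\ge2 .
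\end{cases}
\]

Suppose $v$ is a junction. There are at most $d_v^{d_v}\le2^{nd_v}$ ways to specify which of its ends are twins. After twins are identified, the visits form a connected graph on the ends of $v$. Keep a spanning tree, bound the other entries by $1$, and sum out the leaves one at a time. The result is at most $L$. Hence
\[
\sigma^{-m_v}S_v\le L(2/\delta)^{nd_v}.
\]

Counting ends shows that at most $s$ non-junctions have $m_v=1$. It also shows that at least $\Lambda-s-\Delta/2$ non-junctions have $m_v\ge3$. Therefore
\[
\sigma^{-R}\prod_vS_v\le L^{\#\text{vertices}}\,\sigma^{-s}\,\theta^{\Lambda-s-\Delta/2}(2/\delta)^{n\Delta}.
\]
Multiply by Eq.~\ref{eqn:layers} and use $\Delta\le6g$.
\end{proof}

\subsection{The Number of Diagrams}

\begin{lemma}
\label{lem:diagrams}
Summing over all diagrams with given $n$ and $g$, over all paths,
\begin{align}
\sum\theta^\Lambda\le C^{ng}k^{f},\qquad f=g-1+n/2 .
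\end{align}
\end{lemma}

\begin{proof}
The edges of a diagram split into \emph{segments}, which are paths with plain interior vertices and non-plain endpoints. A segment is monotone, so its two endpoints are distinct. The walk always traverses a segment completely, so all edges of a segment have the same multiplicity.

Partition the levels into \emph{bands} by cutting at every layer that contains no irregular edge. Each irregular segment lies within one band. The total number of layers inside the bands is at most $\Lambda$.

\emph{Step 1: counting bands.} For a vertex $v$ other than the root, put
\[
\chi(v)=d_v-2+\#\{\text{turns at }v\}.
\]
There are $n-1$ turns, so Eq.~\ref{eqn:euler} gives $\sum_v\chi(v)\le2f$. Plain vertices have $\chi=0$, the other vertices have $\chi\ge1$, and multiple bends have $\chi\ge2$.

If $\chi(v)=1$, then $v$ is either a single bend or a vertex of degree $3$ with no turn. In the latter case the multiplicities above $v$ and below $v$ have equal sums, so the three multiplicities cannot all be $2$. In both cases $v$ is an endpoint of an irregular segment. The other endpoint is non-plain and lies in the same band. It follows that a band that contains a non-plain vertex, but not the root, has total $\chi$ at least $2$.

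Call a band \emph{free} if it contains a junction but neither the root nor a multiple bend. We have shown that
\begin{align}
\#\{\text{multiple bends}\}+\#\{\text{free bands}\}\le f .
\label{eqn:free}
\end{align}

\emph{Step 2: a code.} We describe a diagram by two lists and a table.

The first list has one symbol for each bend, in order of first visit, and so has fewer than $n$ symbols. For a multiple bend, the symbol is its level, marked as \emph{absolute}. For a single bend, it is the length of the segment through which the bend is entered, marked as an \emph{offset}.

The second list has one symbol for each junction other than the root, in nondecreasing order of level. Ties are broken by first visit. The symbol is given by the first of the following rules that applies.
\begin{itemize}
\item If the preceding junction in the list lies in the same band, record the offset in level from that junction.
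\item If the band contains the root or a multiple bend, name one such vertex and record the signed offset in level from it. A bend is named by its position in the first list.
\item Otherwise record the level as absolute.
\end{itemize}

The table covers the root and then the other junctions in the order of the second list. For each junction $v$, it records $d_v$, and we number the ends of $v$ from $1$ to $d_v$. For each of the $n$ runs, it records the end at which the run arrives at $v$ and the end from which the run leaves $v$, with $0$ if there is none. Since $\Delta\le6g$, there are at most $2^{6g}$ degree sequences. For each of them the number of tables is at most
\[
\prod_v(d_v+1)^{2n}\le4^{6ng}.
\]

\emph{Step 3: the code determines the diagram.} The two lists give the levels of all multiple bends, and then of all junctions. We rebuild the walk one segment at a time, starting at the root in run $1$. Odd runs go up and even runs go down.

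On arrival at a junction, the current run continues if the table lists a departure for it there. Otherwise the next run leaves from the end listed for it, or the walk is complete if the current run is run $n$. On arrival at a bend, the next run leaves from the other end.

If the departure end has been used before, its segment is already known and we follow it. Otherwise the segment is new, and we must find its far endpoint. Suppose the table lists an arrival of the current run at a junction farther along in the direction of travel. Then the endpoint is the nearest such junction, because a bend would terminate the run. The table also gives the arrival end. If there is no such junction, the endpoint is a bend. This bend is new, because both segments of a bend are used at its first visit. Its level is determined by the next symbol of the first list. This reconstructs the diagram.

\emph{Step 4: summation.} By Eq.~\ref{eqn:free}, a code contains at most $f$ absolute symbols. The offsets in the first list are lengths of distinct irregular segments, so they sum to at most $\Lambda$. Within a band, the absolute values of the offsets in the second list sum to at most twice the number of layers in that band. So the absolute values of all offsets sum to at most $3\Lambda$.

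Give weight $1/k$ to an absolute symbol and weight $\theta^{|h|/3}$ to a symbol with offset $h$. Then $\theta^\Lambda$ is at most $k^f$ times the product of the weights of the symbols in the code. Put $\kappa=\sum_{h\in\mathbb Z}\theta^{|h|/3}$. The possible values of one symbol have total weight at most $1+\kappa$ in the first list, and at most $1+(n+1)\kappa$ in the second. Hence
\[
\sum\theta^\Lambda\le k^f\,n(1+\kappa)^n\,2^{6g}4^{6ng}\bigl(1+(n+1)\kappa\bigr)^{2g},
\]
which is at most $C^{ng}k^f$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
The bound in Lemma~\ref{lem:weight} does not depend on the matrices $F_i$. Combining it with Lemma~\ref{lem:diagrams} gives
\begin{align*}
\sum_\omega w(\omega)
&\le\sum_{g\ge1}C^{ng}L^{1-g}k^{g-1+n/2}\\
&=C^nk^{n/2}\sum_{g\ge1}(C^nk/L)^{g-1}.
\end{align*}
For $K\ge2C$ this is at most $2C^nk^{n/2}\le K^nk^{n/2}$.
\end{proof}

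\section{The Upper Bounds}
\label{app:upper}

Fix $K$ as in Proposition~\ref{prop:count}, enlarged so that $K\ge2/\delta$. From now on constants may depend on $K$. Put
\[
p_k=\left\lfloor\frac{\log(L/k)}{2\log K}\right\rfloor .
\]

\subsection{Moments}

Let $1\le p\le p_k$, so that $K^{2p}k\le L$. A word over the empty path satisfies $\tr(HF_0)\le L$. For $k\ge2$, Eq.~\ref{eqn:Z}, Lemma~\ref{lem:reduce} and Proposition~\ref{prop:count} give
\begin{align*}
\E\tr(Y_kY_k\tp)^p
&\le4^p\sigma^{2p(k-1)}\left(Lk^{p-1}+pK^{2p}k^p\right)\\
&\le(p+1)4^p\sigma^{2p(k-1)}Lk^{p-1}.
\end{align*}
The final bound also holds for $k=1$, since $\|Y_1\|_2\le1$. We have $q\ge\sigma^2(1-1/(L\delta^2))$, $L\delta^2\ge4$ and $k\le L$. Hence $\sigma^{2k}\le e^{2/\delta^2}q^k$, and Eq.~\ref{eqn:trace} follows.

Now take $p=p_k$ and use $(L/k)^{1/p_k}\le K^4$. This proves Eq.~\ref{eqn:moments} for $p=p_k$, and Jensen's inequality gives it for all smaller $p$.

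\subsection{A Martingale}

Write
\[
TT\tp-J=q(H+D).
\]
The matrix $D$ is symmetric and has zero row sums. It has zero trace by the definition of $q$, and hence zero diagonal by (A1). Its off-diagonal entries sum to zero, so $\E[P\tp DP]=0$ for a uniform permutation matrix $P$.

Set $Y_0=H$ and $M_k=q^{-k}Y_kY_k\tp$. Since $Y_{k+1}=Y_kT_{k+1}$ and $Y_kJ=0$,
\begin{align}
M_{k+1}-M_k=q^{-k}Y_k\left(P_{k+1}\tp DP_{k+1}\right)Y_k\tp .
\label{eqn:mart}
\end{align}
Thus $M_k$ is a positive semidefinite martingale with mean $H$, and
\[
\xi_k=\|M_k\|_2=q^{-k}\|Y_k\|_2^2
\]
is a submartingale with $\xi_0=1$.

If $k\le L/K^2$, then $\E\xi_k\le Ck$ by Eq.~\ref{eqn:moments}. Otherwise
\[
\E\xi_k\le\E\tr M_k=L-1\le K^2(k\wedge L).
\]
This proves the upper bound in Eq.~\ref{eqn:second}. Jensen's inequality gives the upper bound in Eq.~\ref{eqn:first}.

\subsection{Uniformity in Time}

Let $C_1$ be the constant in Eq.~\ref{eqn:moments}. To prove Eq.~\ref{eqn:uniform} we may assume $u\ge4C_1$. For each $j\in\{1,2,4,\dots\}$ with $j\le L/K^2$, Doob's inequality gives
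\[
\Prob\Big(\max_{j/2<k\le j}\xi_k/k>u\Big)\le(2C_1/u)^{p_j}.
\]
Each positive integer equals $p_j$ for at most $1+2\log_2K$ of these $j$. The probabilities therefore sum to at most $C/u$.

Every remaining $k$ satisfies $k\wedge L\ge L/(2K^2)$. Moreover $\xi_k\le\tr M_k$, and $\tr M_k$ is a nonnegative martingale with mean $L-1$. The probability that it ever exceeds $uL/(2K^2)$ is at most $2K^2/u$. This completes the proof of Theorem~\ref{thm:tail}.

\section{The Lower Bounds}
\label{app:lower}

\subsection{The Covariance of One Step}

Let $\mathcal S$ be the space of symmetric matrices with zero row sums, with the Frobenius inner product. Let $\mathcal D\subset\mathcal S$ be the subspace of matrices with zero diagonal. It has dimension $L(L-3)/2$. Under conjugation by permutations it is the irreducible representation of the symmetric group indexed by $(L-2,2)$; see \cite[Ch.~2]{Sagan}.

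The covariance operator of $X=P\tp DP\in\mathcal D$ is self-adjoint and commutes with this action. It therefore equals $\gamma$ times the identity on $\mathcal D$, where
\[
\gamma=\frac{2\|D\|_F^2}{L(L-3)} .
\]
We claim that
\begin{align}
\gamma\le C/L,\qquad\text{and}\qquad\gamma\ge c/L\ \text{ if }L\ge2\delta^{-5}.
\label{eqn:gamma}
\end{align}
The matrix $H+D$ is positive semidefinite, with trace $L-1$ and spectral norm at most $1/q$. Also $\langle H,D\rangle=0$. Hence
\[
\|D\|_F^2\le(L-1)\min\{1/q,\,L-1\}.
\]
Since $q\ge\delta^2/2$ when $L\ge2/\delta^2$, the upper bound follows.

For the lower bound, nonnegativity of $T$ and (A2) give
\[
\sum_{i\ne j}(TT\tp)_{ij}^2\ge\sum_l\sum_{i\ne j}T_{il}^2T_{jl}^2\ge L\sigma^4(1-\theta^2)\ge L\delta^5 .
\]
The off-diagonal entries of $qD$ are those of $TT\tp$ minus their mean $(1-q)/L$. Thus $\|D\|_F^2\ge q^2\|D\|_F^2\ge L\delta^5-1$, which proves Eq.~\ref{eqn:gamma}.

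\subsection{Two Second Moments}

Condition on $P_1,\dots,P_k$ and put $N=q^{-k}Y_k\tp Y_k\in\mathcal S$. This matrix has the same eigenvalues as $M_k$. By Eq.~\ref{eqn:mart}, the increment of $\tr M_k$ is $\langle N,X\rangle$. Its conditional variance is at most $\gamma\tr N^2\le\gamma(\tr N)^2$. Therefore
\begin{align}
\E(\tr M_k)^2\le(L-1)^2(1+\gamma)^k\le L^2e^{Ck/L}.
\label{eqn:trsq}
\end{align}

Next let $u_k=\E\tr M_k^2$. Consider the nonnegative quadratic form
\[
\psi(B)=\tr(NBNB)=\|N^{1/2}BN^{1/2}\|_F^2
\]
on $\mathcal S$. The conditional expectation of $\|M_{k+1}-M_k\|_F^2$ is that of $\psi(X)$. It equals $\gamma$ times the trace of $\psi$ over $\mathcal D$. Diagonalizing $N$ on $\mathbf 1^\perp$ shows that the trace of $\psi$ over all of $\mathcal S$ is
\[
\tfrac12\left[(\tr N)^2+\tr N^2\right].
\]
The orthogonal complement of $\mathcal D$ in $\mathcal S$ is spanned by the matrices $h_ih_i\tp$, where $h_i$ is column $i$ of $H$. Their Gram matrix is $(1-2/L)I+J/L\succeq I/2$. The trace of $\psi$ over this complement is thus at most
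\[
2\sum_i\psi(h_ih_i\tp)=2\sum_iN_{ii}^2\le2\tr N^2 .
\]
Martingale increments are orthogonal, and $\E(\tr N)^2\ge(L-1)^2$. So $u_k$ is nondecreasing and
\[
u_{k+1}-u_k\ge\frac\gamma2\left[(L-1)^2-3u_k\right].
\]
If $u_k<(L-1)^2/6$, then each of the first $k$ increments is at least $\gamma(L-1)^2/4$. We conclude that
\begin{align}
u_k\ge(L-1)^2\min\{1/6,\ k\gamma/4\}.
\label{eqn:uk}
\end{align}

\subsection{Completion of the Proofs}

Put $k_0=\lfloor L/K^8\rfloor$ and first suppose $1\le k\le k_0$. Then $p_k\ge4$ and $L\ge K^8\ge2\delta^{-5}$. Using $\tr M_k^2\le\xi_k\tr M_k$ together with Eqs.~\ref{eqn:gamma}--\ref{eqn:uk}, we obtain
\[
cLk\le u_k\le\left(\E\xi_k^2\right)^{1/2}\left(\E(\tr M_k)^2\right)^{1/2}\le CL\left(\E\xi_k^2\right)^{1/2}.
\]
Hence $\E\xi_k^2\ge ck^2$, while $\E\xi_k^4\le Ck^4$ by Eq.~\ref{eqn:moments}. H\"older's inequality gives
\[
\E\xi_k\ge\frac{(\E\xi_k^2)^{3/2}}{(\E\xi_k^4)^{1/2}}\ge ck .
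\]
For $k>k_0$, the submartingale property and $\xi_0=1$ give
\[
\E\xi_k\ge\E\xi_{k_0}\ge c\max\{k_0,1\}\ge cL .
\]
This proves the lower bound in Eq.~\ref{eqn:second}.

For every $k\ge1$ we have $\E\xi_k^2\le C(k\wedge L)^2e^{Ck/L}$. This follows from Eq.~\ref{eqn:moments} if $k\le k_0$, and from Eq.~\ref{eqn:trsq} if $k>k_0$. A second application of H\"older's inequality gives
\[
\E\xi_k^{1/2}\ge\frac{(\E\xi_k)^{3/2}}{(\E\xi_k^2)^{1/2}}\ge c\sqrt{k\wedge L}\;e^{-Ck/L}.
\]
This is the lower bound in Eq.~\ref{eqn:first}, and Theorem~\ref{thm:main} is proved.

For the ring, $e^{-Ck/L}\le(3q)^k\le e^{-2k/L}$, so the first two claims of Corollary~\ref{cor:ring} follow from Eq.~\ref{eqn:first}. By Eq.~\ref{eqn:second}, $\E\|Y_k\|_2^2$ is at most $Ck3^{-k}$ for all $k$, and at least $ck3^{-k}$ for $k\le3L$. The number
\[
k_*=2\log_3(1/\varepsilon)+\log_3\log(1/\varepsilon)
\]
lies in $[2,3L]$, and $k_*3^{-k_*}$ is within absolute constant factors of $\varepsilon^2$. Increasing $k\ge1$ by one divides $k3^{-k}$ by at least $3/2$. Hence the first $k$ with $\E\|Y_k\|_2^2\le\varepsilon^2$ is $k_*+O(1)$, which is Eq.~\ref{eqn:rounds}. \hfill$\square$

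\end{document}
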